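# Geometric Limits of Local Consistency in Neural Diffusion Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural diffusion process describes a random field through one diffusion model for each finite set of inputs. An equivariant score makes these marginals invariant, but they need not belong to any stochastic process. We ask what is gained if Kolmogorov consistency holds exactly on every input set covered by $N$ unit balls. For real-valued fields, we study the worst-case total variation distance, on one unit ball, from such a model to an isometry-invariant process. This distance is $\Theta(N^{-1/(d-1)})$ on $\mathbb R^d$ for $d\ge2$, and $e^{-\Theta(N)}$ on the hyperbolic plane. Among symmetric spaces of non-compact type, it tends to zero exactly for the real hyperbolic spaces of dimension two and three. On all the others it stays bounded below, although it would tend to zero if the approximating process could break the symmetry. The lower bounds are attained by smooth fields with several output channels, on a fixed finite input set. They survive Gaussian noise at a small level depending on $N$.

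## 1 Introduction

Geometric neural diffusion processes (Mathieu et al., 2023) model random fields whose law is unchanged by a symmetry group. Following Dutordoir et al. (2023), they work only with finite marginals. An equivariant noise kernel and score make the marginals invariant (Mathieu et al., 2023, Prop. 3.2). Consistency under marginalisation is not enforced and is left to training (ibid., App. B.7). The model is therefore an invariant family of distributions, which need not be a process.

Suppose that this shortcoming were removed on all inputs of bounded extent. That is, suppose the model is exactly consistent whenever its inputs lie in $N$ patches, wherever the patches are and however densely they are sampled. For $N=\infty$, Kolmogorov's theorem gives an invariant process. We ask whether a large finite $N$ gives an invariant process that approximates the model on even one patch.

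The answer depends on the large-scale geometry of the input space.

| Input space | Worst-case distance to an invariant process |
|---|---|
| The line | $0$ for $N\ge2$ |
| Hyperbolic plane $\mathbb H^2$ | $e^{-\Theta(N)}$ |
| $\mathbb R^d$, $d\ge2$ | $\Theta(N^{-1/(d-1)})$ |
| Hyperbolic space $\mathbb H^3$ | tends to $0$ |
| Every other symmetric space of non-compact type | bounded away from $0$ |

*Table 1: Total variation on one unit ball, given exact consistency on every union of $N$ unit balls.*

The last row includes $\mathbb H^4$ and the positive definite $3\times3$ matrices of determinant one. Stationary Gaussian processes on such spaces were developed for machine learning by Azangulov et al. (2023).

We make three contributions. (a) We construct invariant, locally consistent models that can agree with a process only on regions of bounded treewidth. (b) We deduce matching upper and lower rates in Euclidean space and the hyperbolic plane. (c) We classify the symmetric spaces of non-compact type on which local consistency suffices, and show that invariance causes the failure on the others.

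## 2 Background

**Input spaces.** Throughout, $\mathcal X$ is $\mathbb R^d$ or a Riemannian symmetric space of non-compact type, and $G$ is its full isometry group. Balls are open, and $\mathbb H^d$ may have any constant negative curvature. A *lattice* is a discrete subgroup $\Gamma\le G$ whose coset space has a $G$-invariant probability measure. Every such $\mathcal X$ admits a torsion-free cocompact lattice (Borel, 1963). Constants $c,C>0$ depend only on $\mathcal X$.

**Finite marginals.** A *family* $P$ assigns a probability measure $P_x$ on $(\mathbb R^m)^x$ to every finite set $x\subset\mathcal X$. It is *invariant* if relabelling the inputs by any $g\in G$ sends $P_x$ to $P_{gx}$. It is a *process* if $P_x$ has marginal $P_{x'}$ whenever $x'\subset x$.

**Treewidth.** A tree decomposition of a finite graph is a collection of vertex sets, called bags, indexed by a tree. Each vertex and each edge lies in a bag, and the bags containing a given vertex form a subtree. The treewidth is the smallest possible maximum bag size, minus one. For an infinite graph we take the supremum over finite subgraphs.

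## 3 Extending invariant marginals

### 3.1 The extension gap

A family is *$N$-consistent* if $P_x$ has marginal $P_{x'}$ whenever $x'\subset x$ and $x$ is covered by $N$ unit balls. In particular, it is consistent on all sets of at most $N$ points. Define

$$
\operatorname{dist}(P,Q)=\sup_{x\text{ in a unit ball}}\|P_x-Q_x\|_{\mathrm{TV}},
\qquad
\Delta_N(\mathcal X)=\sup_P\inf_Q\operatorname{dist}(P,Q).
$$

Here $P$ ranges over invariant $N$-consistent families, $Q$ ranges over invariant processes, and total variation takes values in $[0,1]$. The gap is non-increasing in $N$. It does not depend on the output dimension $m\ge1$, because $\mathbb R^m$ and $\mathbb R$ are Borel isomorphic.

**Theorem 3.1 (Euclidean inputs).** *We have $\Delta_N(\mathbb R)=0$ for $N\ge2$. For $d\ge2$ and $N\ge1$,*
$$cN^{-1/(d-1)}\le\Delta_N(\mathbb R^d)\le CN^{-1/(d-1)}.$$

**Theorem 3.2 (Hyperbolic plane).** *For $N\ge1$, $\;e^{-CN}\le\Delta_N(\mathbb H^2)\le Ce^{-cN}$.*

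### 3.2 Invariance as an obstruction

**Theorem 3.3 (Classification).** *Let $\mathcal X$ be a symmetric space of non-compact type. If $\mathcal X$ is $\mathbb H^2$ or $\mathbb H^3$, then $\Delta_N(\mathcal X)\to0$. Otherwise $\inf_N\Delta_N(\mathcal X)>0$.*

The persistent gap can be almost maximal.

**Theorem 3.4 (A gap close to one).** *Let $\mathcal X_\lambda$ be the product of two hyperbolic planes of curvature $-\lambda$. Then $\inf_N\Delta_N(\mathcal X_\lambda)\to1$ as $\lambda\to\infty$.*

Equivalently, one may fix the curvature and enlarge the patches. Both obstructions disappear if the approximating process need not be invariant.

**Proposition 3.5 (Extension without invariance).** *For every $\mathcal X$ and $\varepsilon>0$ there is $N$ such that each $N$-consistent family $P$ satisfies $\operatorname{dist}(P,Q)\le\varepsilon$ for some process $Q$.*

### 3.3 The examples as diffusion models

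For a family $P$, let $P_{t,x}$ be the law of $e^{-t/2}Y+(1-e^{-t})^{1/2}Z$, where $Y\sim P_x$ and $Z$ is an independent standard Gaussian vector. This is the noising process of Mathieu et al. with the white kernel. It preserves invariance and $N$-consistency.

For $t>0$ these laws have smooth positive densities. If $P$ is invariant, their scores satisfy $\mathbf s(t,gx,y)=\mathbf s(t,x,y)$, which is the condition in their Prop. 3.2 for scalar channels. The reverse diffusion started from $P_{T,x}$ has marginals $P_{t,x}$.

**Proposition 3.6 (Regular examples).** *For each space with a lower bound in Theorems 3.1–3.4, there are an output dimension $m$, a finite set $x_*$ in a unit ball, and invariant $N$-consistent families $P^N$ with the following properties. Neither $m$ nor $x_*$ depends on $N$.*

*(a) On each union of $N$ unit balls, $P^N$ is the law of a $C^\infty$ field. The field and each of its derivatives are bounded uniformly in $N$.*

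*(b) The stated lower bound holds for $\inf_Q\|P^N_{x_*}-Q_{x_*}\|_{\mathrm{TV}}$, with the infimum over invariant processes.*

*(c) It also holds for $\liminf_{t\downarrow0}\inf_Q\|P^N_{t,x_*}-Q_{x_*}\|_{\mathrm{TV}}$.*

**Idea of the proofs.** Consistent marginals can be glued along a tree. Cutting the space into tree-like pieces, at a random position, therefore gives the upper bounds.

For the lower bounds, we use that a graph of large treewidth carries an unsatisfiable parity system whose one violated equation can always be hidden from $N$ patches. We store such a system for every such graph in a single field. A further group of channels records the position of the construction, so that we can average over $G$. The region on which any process resembles this model must then have treewidth $O(N)$. The geometry determines how dense an invariant region of this kind can be.

## 4 Related work

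**Consistency of neural processes.** Phillips et al. (2022) obtain consistency by diffusing finitely many basis coefficients. Young (2026) bounds a different defect, the failure of conditional neural processes to be consistent under conditioning. Neither work measures the distance from locally consistent marginals to an invariant process.

**Stationary extension.** Pivato (2001) and Goldstein et al. (2017) ask when one marginal on $\mathbb Z^d$ has a stationary extension. For a locally stationary marginal on an interval this is always possible, and our statement for the line is the continuum version of that fact. In higher dimension exact extension can fail. The usual approximation by independent cubes has error $O(N^{-1/d})$. We are not aware of earlier sharp rates under consistency on all unions of $N$ patches, or of a gap that persists for every $N$.

**Local consistency and treewidth.** Gluing along acyclic covers is due to Vorob'ev (1962). It underlies the exactness of Sherali–Adams relaxations at bounded treewidth (Wainwright and Jordan, 2004). Combining it with random cuts follows Baker (1994), Dvořák (2016) and Romero et al. (2023), and our upper bounds are equivariant versions of this method. The parity systems are those of Tseitin (1968). Their use against local consistency appears in Atserias et al. (2007) and Atserias and Kolaitis (2020), and Lemma C.1 is a form of that argument. Our addition is to combine all these systems into one smooth invariant model whose approximation forces a percolation of bounded treewidth.

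**Measured group theory.** The division in Theorem 3.3 reflects whether lattice actions can be approximated by treeable equivalence relations, a notion introduced by Gaboriau (2002). We use his theorems, together with the treeability theorem of Chen et al. (2025) and Jardón-Sánchez (2023). The proof of Theorem 3.4 does not rely on these results.

## 5 Discussion

Enforcing consistency on inputs of bounded extent brings a geometric neural diffusion process close to an invariant process on $\mathbb R^d$, $\mathbb H^2$ and $\mathbb H^3$. On the other symmetric spaces of non-compact type, no such guarantee follows from invariance and local consistency alone.

The results have four limitations. First, they are worst-case statements and do not describe a particular trained network. Second, the examples store information in fine digits of the output, so the tolerated noise depends on $N$. Some dependence is unavoidable: by compactness, uniformly bounded invariant $N$-consistent families have weak limit points that are invariant processes. Third, the upper bounds assume consistency at every resolution inside the patches. Fourth, we do not determine the rate on $\mathbb H^3$.

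# Supplementary material

## A Organisation of appendices

App. B proves the upper bounds and Proposition 3.5. App. C constructs the families $P^N$ and reduces the lower bounds to a question about random sets of bounded treewidth. App. D answers that question in each geometry.

## B Upper bounds

### B.1 Gluing along a tree

A *tree cover* consists of Borel sets $B_t\subset\mathcal X$, again called bags, indexed by a countable forest. For each point $p$, the set $\{t:p\in B_t\}$ must be empty or connected. We require a lattice $L$ acting by automorphisms of the forest, with $B_{\gamma t}=\gamma B_t$.

The cover has *size* $N$ if every bag is covered by $N$ unit balls. It has *defect* $\varepsilon$ if $B(p,1)$ lies in a bag for every $p$ outside an $L$-invariant Borel set occupying at most a fraction $\varepsilon$ of $L\backslash\mathcal X$.

**Lemma B.1.** *A tree cover of size $N$ and defect $\varepsilon$ implies $\Delta_N(\mathcal X)\le\varepsilon$.*

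*Proof.* Let $P$ be invariant and $N$-consistent. Fix a countable subgroup $G_0\le G$ and a countable $G_0$-invariant set $X_0\subset\mathcal X$. For $\theta\in G$, Kolmogorov's theorem gives a law on each $\theta B_t\cap X_0$. These laws agree on intersections.

Root each tree and sample its root bag. Sample each subsequent bag conditionally on its intersection with its parent. By the connectedness condition, this intersection contains all its previously sampled points. Treat different trees independently, and give uncovered points independent values with their marginals under $P$.

The resulting law $Q^\theta$ agrees with $P$ on each bag. It does not depend on the roots: on every finite subtree, it is the unique extension for which the two sides of each edge are conditionally independent given the intersection of the two bags. It is measurable in $\theta$, because the bag laws are, and disintegrations on standard Borel spaces can be chosen measurably in a parameter (Kallenberg, 2017, Ch. 1).

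Thus $Q^\theta$ depends only on $\theta L$, and $Q^{g\theta}=g_*Q^\theta$ for $g\in G_0$. Its average over $G/L$ is $G_0$-invariant. For fixed $p$, the point $\theta^{-1}p$ is uniform in $L\backslash\mathcal X$. Hence the average is within $\varepsilon$ of $P$ on every finite subset of $B(p,1)\cap X_0$.

Finally, take a limit along a cofinal ultrafilter on the directed set of pairs $(G_0,X_0)$. All finite marginals are tight, since the one-point marginals are those of $P$. Consistency, invariance and upper bounds on total variation pass to weak limits. ∎

### B.2 Euclidean space

On the line, the intervals $[j,j+3)$, $j\in\mathbb Z$, form a tree cover of size $2$ and defect $0$.

For $d\ge2$, tile space by half-open cubes of integer side $R$. Give each cube its own path of bags, consisting of its intersections with the slabs $\{j\le p_1<j+3\}$. The size is at most $CR^{d-1}$. Every unit ball contained in a cube lies in a bag, so the defect is at most $2d/R$. Taking $R$ of order $N^{1/(d-1)}$ proves the upper bound in Theorem 3.1.

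### B.3 The hyperbolic plane

Tile $\mathbb H^2$ by reflecting an ideal triangle in its sides. The reflection group is a lattice, and the dual graph of the tiling is a tree. Each triangle $D$ is the Voronoi cell of its centre $c_D$. For $h\ge2$ set
$$U=\bigcup_D B(c_D,h),\qquad B_D=\{p\in U:d(p,D)<1\}.$$
The triangles meeting a given ball form a subtree, so this is a tree cover.

By the Voronoi property, $B_D$ lies within distance $1$ of $D\cap B(c_D,h+1)$. That set lies within bounded distance of three geodesic segments of length $O(h)$. The size is therefore $O(h)$.

If $p\in D$ and $d(p,c_D)\le h-1$, then $B(p,1)\subset B_D$. The rest of $D$ lies in its three cusps and has area at most $Ce^{-ch}$. Taking $h$ proportional to $N$ proves the upper bound in Theorem 3.2.

### B.4 Hyperbolic three-space

There is a closed hyperbolic three-manifold fibring over the circle with closed orientable fibre $\Sigma$ (Jørgensen, 1977). Write its fundamental group as $\pi\rtimes\langle\tau\rangle$, where $\pi=\pi_1(\Sigma)$. Identify $\mathbb H^3$ smoothly with $\widetilde\Sigma\times\mathbb R$, so that $\pi$ acts on the first factor and $\tau$ raises the second coordinate by one.

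Fix integers $q,q'\ge2$ and a non-separating simple closed curve on $\Sigma$. Intersection number with this curve, modulo $q'$, defines a cyclic cover $\pi'\backslash\widetilde\Sigma$ of degree $q'$. Cut the cover along one lift of the curve. This leaves a compact surface $S$ with boundary, whose fundamental group injects into $\pi'$. The corresponding vertical walls cut the slab $\widetilde\Sigma\times(0,q)$ into the $\pi'$-translates of an open cell $D$, with $\overline D=\widetilde S\times[0,q]$.

The surface $S$ deformation retracts onto a finite graph. Lifting gives a proper, continuous, $\pi_1(S)$-equivariant map $\kappa$ from $\overline D$ to a tree $T$. The action on $\overline D$ is cocompact. Hence, for some $K$, every unit ball contained in $D$ lies in one of the sets
$$B_t=\{p\in D:d_T(\kappa(p),t)\le K\},\qquad t\text{ a vertex of }T.$$
These sets have uniformly bounded diameter. They satisfy the connectedness condition because balls in a tree are connected.

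Transport the bags by $\pi'$ and then by powers of $\tau^q$. The subgroup $\pi''=\ker(\pi\to H_1(\Sigma;\mathbb Z/q'))$ is characteristic, has finite index, and lies in $\pi'$. So we obtain a tree cover of finite size for the lattice $\pi''\rtimes\langle\tau^q\rangle$.

A unit ball that meets no wall lies in a bag. There is one horizontal wall for every $q$ copies of the three-manifold, so the fraction of centres within distance one of these walls is at most $C/q$. Within a slab, the vertical walls account for a fraction at most $C(q)/q'$, because the covering degree grows while the annulus being cut stays the same. Choosing $q$ and then $q'$ large gives $\Delta_N(\mathbb H^3)\to0$.

### B.5 Proof of Proposition 3.5

Identify $\mathcal X$ with a solvable group carrying a left-invariant metric, using translations or the Iwasawa decomposition. Let $B=B^{-1}$ be its closed unit ball and $|\cdot|$ its left Haar measure. By amenability there is a compact $F_0$ with $0<|B^2F_0|\le(1+\varepsilon)|F_0|$ (Emerson and Greenleaf, 1967). Put $F=BF_0$, so that $F_0\subset bF\subset B^2F_0$ for all $b\in B$.

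Take a Poisson process on $\mathcal X\times(0,\infty)$, and assign each $p$ to the earliest Poisson point in $pF$. Every cell of this partition lies in a translate of $F^{-1}$, so it is covered by a fixed number $N$ of unit balls. The ball $pB$ lies in one cell whenever the earliest point of $pB^2F_0$ belongs to $pF_0$. This has probability at least $1-\varepsilon$.

Sample from $P$ independently on each cell, and average over the partition. The resulting process is within $\varepsilon$ of $P$. ∎

## C An invariant family with hidden defects

### C.1 Sites and observation points

Fix a torsion-free cocompact lattice $\Gamma$. It acts freely on $\mathcal X$. Choose the following, independently of $N$.

- A number $0<\rho\le1/20$ such that $d(\gamma p,p)>4\rho$ for all $p$ and all $\gamma\ne1$.
- A set $V$ of *sites*, consisting of finitely many $\Gamma$-orbits, such that every point is within $\rho$ of a site. Let $C_0$ bound the number of sites in a ball of radius $2$.
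- A number $0<\eta\le\rho$ such that distinct sites are more than $4\eta$ apart.
- A set $O$ of *observation points*, consisting of finitely many $\Gamma$-orbits, such that every point is within $\eta$ of $O$. For each site $v$, we require $O$ to contain a set $E_v$ consisting of $v$ and the points $\exp_v(\rho e_i)$, for some orthonormal basis $(e_i)$.

An isometry fixing $E_v$ pointwise is the identity, because $\exp_v$ is injective. Write $O_v=O\cap B(v,1)$ and $n=C_0N$.

### C.2 Parity systems

A *layer* is a finite connected graph $H$ with vertices in $V$, edges of length less than $1$, and treewidth at least $n$.

By Seymour and Thomas (1993), a graph of treewidth at least $n$ has a *haven*. This assigns to each set $S$ of at most $n$ vertices a component $h_H(S)$ of $H-S$, such that $h_H(S')\subset h_H(S)$ whenever $S\subset S'$. Choose a haven and a root vertex for each layer. These choices can be made $\Gamma$-equivariant, because a torsion-free lattice acts freely on layers.

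Each site $w$ stores one bit for every pair $(H,e)$ in which $H$ is a layer and $e$ is an edge of $H$ containing $w$. Enumerate these countably many pairs equivariantly. Encode the bits $b_1,b_2,\ldots$ injectively as
$$a_w=\sum_j3^{-j}b_j\in[0,1].$$
A configuration $a=(a_w)$ is *valid on* $S\subset V$ if the following hold in every layer $H$.

1. At each $w\in S\cap H$, the sum of its bits in that layer is odd if $w$ is the root, and even otherwise.
2. If an edge of $H$ has both endpoints in $S$, they store the same bit for it.

Conditions 1 and 2 cannot hold at all vertices and edges of one layer. Indeed, summing condition 1 would count each edge twice and give an odd total.

**Lemma C.1.** *For $S\subset V$ with $|S|\le n$, there are laws $\mu_S$ on configurations valid on $S$. They are $\Gamma$-equivariant and consistent under restriction.*

*Proof.* Treat the layers independently. In a layer $H$, pick $u\in h_H(S\cap H)$. Choose edge bits uniformly among those whose sums at the vertices equal $\mathbf 1_{\mathrm{root}}+\mathbf 1_u$ modulo two. Solutions exist because $H$ is connected. Give each site in $S\cap H$ its incident bits. Since $u\notin S$, both conditions hold.

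The law does not depend on $u$. To move $u$ within $h_H(S\cap H)$, flip the bits along a path in that component. This is a bijection between solution sets that changes no edge incident to $S$.

If $S\subset S'$, one vertex of $h_H(S'\cap H)$ serves for both sets, which proves consistency. Equivariance follows from that of the choices. ∎

### C.3 The family $P^N$

Let $\iota:\mathcal X\to\mathbb R^{m-1}$ be the lift of a smooth embedding of the compact manifold $\Gamma\backslash\mathcal X$. Let $\chi$ be smooth, equal to $1$ on $[0,\eta]$ and to $0$ on $[2\eta,\infty)$. Define
$$f_a(p)=\Big(\iota(p),\ \sum_{w\in V}a_w\,\chi(d(p,w))\Big).$$
Then $f_{\gamma a}(\gamma p)=f_a(p)$ for $\gamma\in\Gamma$. The field $f_a$ and each of its derivatives are bounded independently of $a$ and $N$.

Suppose $x\subset\bigcup_{i\le N}B(p_i,1)$. For $\theta\in G$, the set $S=V\cap\bigcup_iB(\theta p_i,2)$ has at most $n$ elements. Let $P_x^\theta$ be the law of $(f_a(\theta p))_{p\in x}$ under $\mu_S$.

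By Lemma C.1, this law does not depend on the covering balls, is consistent under restriction, and depends on $\theta$ only through $\Gamma\theta$. Set
$$P^N_x=\int_{\Gamma\backslash G}P_x^\theta\,d\theta,$$
using the right-invariant probability measure. For sets not covered by $N$ unit balls, let $P^N_x$ be the point mass at zero. The family $P^N$ is invariant and $N$-consistent, and it satisfies Proposition 3.6(a).

### C.4 Agreement forces bounded treewidth

Let $A_v$ be the set of vectors $(f_a(\theta o))_{o\in O_v}$ for which $\theta\in G$ and $a$ is valid on $V\cap B(\theta v,1)$. We call $(\theta,a)$ a *witness*. If $(\theta,a)$ is a witness, so is $(\gamma\theta,\gamma a)$ for $\gamma\in\Gamma$.

We may therefore restrict $\theta$ to a compact set. Validity on the open ball is a closed condition on $(\theta,a)$, so $A_v$ is compact. By construction $P^N_{O_v}(A_v)=1$.

Given $y:O\to\mathbb R^m\cup\{\infty\}$, call a site $v$ *good* if $y|_{O_v}\in A_v$. Let $\mathcal K(y)$ be the graph joining two sites when both are within $1/3$ of the same good site.

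**Lemma C.2.** *For every $y$, the graph $\mathcal K(y)$ has treewidth less than $n'=C_0^2N$.*

*Proof.* Let $J$ be a finite connected subgraph with at least one edge. For each edge $e$, choose a good site $v_e$ within $1/3$ of both endpoints, and a witness $(\theta_e,a^e)$ for $v_e$.

*The isometries agree.* Suppose $e$ and $e'$ share a vertex $u$. Then $E_u\subset O_{v_e}\cap O_{v_{e'}}$. For $o\in E_u$, the first $m-1$ coordinates of $y(o)$ show that $\theta_eo=\gamma_o\theta_{e'}o$ for some $\gamma_o\in\Gamma$. For $o,o'\in E_u$,
$$d(\gamma_o\theta_{e'}o,\ \gamma_{o'}\theta_{e'}o)\le2d(o,o')\le4\rho.$$
Thus all the $\gamma_o$ coincide. An isometry is determined by its values on $E_u$, so $\Gamma\theta_e=\Gamma\theta_{e'}$. Since $J$ is connected, we can change witnesses so that all $\theta_e$ equal one isometry $\theta$.

*The bits agree.* For $u\in J$, choose a site $w(u)$ within $\rho$ of $\theta u$. Let $H$ be the image of $J$ under $w$, with loops and repeated edges removed. It is connected, and its edges have length at most $2/3+2\rho<1$.

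For each $w\in H$, choose $o_w\in O$ with $d(\theta o_w,w)\le\eta$. Define $a_w$ as the last coordinate of $y(o_{w})$. If $u$ is an endpoint of $e$, then
$$d(o_{w(u)},v_e)\le\eta+\rho+\tfrac13<1,\qquad d(w(u),\theta v_e)<1.$$
Hence $a_{w(u)}=a^e_{w(u)}$, and $w(u)$ lies in the set on which $a^e$ is valid. It follows that $a$ satisfies condition 1 at every vertex of $H$ and condition 2 on every edge of $H$, in all layers.

Therefore $H$ is not itself a layer, so it has a tree decomposition with bags of size at most $n$. Each fibre of $w$ has at most $C_0$ elements. Taking preimages of the bags gives a decomposition of $J$ with bags of size at most $C_0n=n'$. ∎

### C.5 Reduction of the lower bounds

Define
$$\varepsilon_N=\inf\ \max_{v\in V}\ \mathbb P(v\text{ is not good}),$$
where the infimum is over $\Gamma$-invariant laws of $y\in(\mathbb R^m\cup\{\infty\})^O$. Choose orbit representatives $v_i$ of $V$, and isometries $g_i$ sending them to one common point. Put $x_*=\bigcup_ig_iO_{v_i}$.

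**Lemma C.3.** *The quantities in Proposition 3.6(b) and (c) are at least $\varepsilon_N$. In particular, $\Delta_N\ge\varepsilon_N$.*

*Proof.* Suppose an invariant process $Q$ is within $\varepsilon$ of $P^N$ on $x_*$. Invariance and restriction give $Q_{O_v}(A_v)\ge1-\varepsilon$ for every $v$. Hence $\varepsilon_N\le\varepsilon$.

Now suppose that $t_j\to0$ and that invariant processes $Q_j$ are within $\varepsilon$ of $P^N_{t_j}$ on $x_*$. Their restrictions to $O$ have a subsequential weak limit on the compact space $(\mathbb R^m\cup\{\infty\})^O$, and this limit is $\Gamma$-invariant. For each compact neighbourhood $A'$ of $A_v$ we have $P^N_{t_j,O_v}(A')\to1$. The limit therefore gives $A'$ mass at least $1-\varepsilon$. Shrinking $A'$ to $A_v$ again gives $\varepsilon_N\le\varepsilon$. ∎

## D Lower bounds

By Lemma C.3, it remains to bound $\varepsilon_N$ from below. Let $\mathcal G$ be the graph joining sites at distance at most $1/3$. It is connected. Its subgraph induced by the good sites lies in $\mathcal K(y)$, and so has treewidth less than $n'$.

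### D.1 Euclidean space

Take $\Gamma=\mathbb Z^d$ and $V=q^{-1}\mathbb Z^d$ for a large integer $q$. Then $\mathcal G$ contains the nearest-neighbour grid.

Consider a box with $R^d$ sites. Any tree decomposition of it has a bag whose removal leaves components with at most $R^d/2$ sites each. Join each ordered pair of sites by the path that changes the coordinates in order. At least $R^{2d}/2$ of these paths meet the bag, while each site lies on at most $dR^{d+1}$ of them. The bag therefore has at least $R^{d-1}/(2d)$ elements.

Adding all sites that are not good to every bag extends a decomposition of the good subgraph to the whole box. Taking expectations gives
$$\frac{R^{d-1}}{2d}\le n'+\varepsilon_NR^d.$$
With $R=\lceil(4dn')^{1/(d-1)}\rceil$ we obtain $\varepsilon_N\ge1/(4dR)$. This completes the proof of Theorem 3.1. ∎

### D.2 The hyperbolic plane

Let $k=n'+1$. Draw concentric circles of radii $k+1,\ldots,2k$. Draw also $k$ equally spaced radial segments, each running from radius $k$ to radius $2k$. Distinct circles are at distance at least $1$. By comparison with the Euclidean plane, the same holds for distinct segments.

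Replace each curve by the set of sites within $\rho$ of it. These sets are connected in $\mathcal G$. The circle sets are disjoint, the segment sets are disjoint, and each circle set meets each segment set.

The unions of one circle set and one segment set are connected and intersect pairwise. By the Helly property of subtrees, any tree decomposition has a bag meeting all these unions. Such a bag meets every circle set or every segment set, so it has at least $k$ elements.

Consequently some site in the ball of radius $2k+1$ is not good. This ball contains at most $e^{CN}$ sites, so $\varepsilon_N\ge e^{-CN}$. This completes the proof of Theorem 3.2. ∎

### D.3 Proof of Theorem 3.3

The spaces $\mathbb H^2$ and $\mathbb H^3$ were treated in App. B. A countable Borel equivalence relation is *treeable* if its classes are the components of an acyclic Borel graph. We use the following published results, in which $\beta_p$ denotes the $p$-th $\ell^2$-Betti number.

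**(F1)** The connectedness relation of a locally finite Borel graph whose components have bounded treewidth is treeable (Chen et al., 2025; Jardón-Sánchez, 2023). A treewidth bound on all finite subgraphs gives a tree decomposition of the whole graph with the same bound (Kříž and Thomas, 1991).

**(F2)** Borel subrelations of treeable relations are treeable (Jackson et al., 2002).

**(F3)** For countable relations preserving a probability measure, the following hold (Gaboriau, 2002). The orbit relation of a free action has the $\ell^2$-Betti numbers of the group. A treeable relation has $\beta_p=0$ for $p\ge2$. For an increasing union, $\beta_p(\bigcup_kR_k)\le\liminf_k\beta_p(R_k)$.

**(F4)** Cocompact lattices of $\mathbb H^4$ have $\beta_2>0$. Those of complex hyperbolic space of complex dimension $k$ have $\beta_k>0$ (Borel, 1985).

**(F5)** Lattices have property (T) when $\mathcal X$ is irreducible of rank at least two, a quaternionic hyperbolic space of quaternionic dimension at least two, or the Cayley hyperbolic plane. On a countable group with property (T), normalised positive definite functions that converge pointwise to $1$ converge uniformly (Bekka et al., 2008).

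**Lemma D.1.** *If $\inf_N\varepsilon_N=0$, then every subgroup of $\Gamma$ has $\beta_p=0$ for $p\ge2$, and $\Gamma$ does not have property (T).*

*Proof.* Choose independent $\Gamma$-invariant random sets $\omega_j\subset V$ such that $\mathbb P(v\notin\omega_j)\le2^{-j}$ for all $v$, and such that each induces a subgraph of $\mathcal G$ with a deterministic treewidth bound. By Borel–Cantelli, the sets $W_k=\bigcap_{j\ge k}\omega_j$ increase almost surely to $V$. Multiply the underlying probability space by a Bernoulli shift and discard an invariant null set. We may then assume that $\Gamma$ acts freely on it.

Fix a site $v_0$ and a finite generating set of $\Gamma$. For each generator $s$, fix a path $\ell_s$ in $\mathcal G$ from $v_0$ to $sv_0$. At stage $k$, keep the Cayley edge $(\gamma,\gamma s)$ if $\gamma\ell_s\subset W_k$.

The kept graph has bounded treewidth. To see this, take a finite subgraph without isolated vertices, and let $K_\gamma$ be the union of the paths of its edges at $\gamma$. Each $K_\gamma$ is connected, adjacent vertices have intersecting sets, and each site lies in boundedly many of them. Take a tree decomposition of their union, and replace each bag by the set of $\gamma$ for which $K_\gamma$ meets it. This decomposes the subgraph and multiplies bag sizes by at most a constant.

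Identifying each orbit with $\Gamma$, the kept edges define a Borel graph. By (F1), its connectedness relation $R_k$ is treeable. The relations $R_k$ increase to the orbit relation. Intersect them with the orbit relation of a subgroup, and apply (F2) and (F3). This proves the first claim.

For the second, take an acyclic Borel graph generating $R_k$. Give an edge $(\xi,\gamma\xi)$ the word length $|\gamma|$. Let $d_k$ be the resulting path metric, infinite between different components. For $t>0$ define
$$\varphi_{k,t}(\gamma)=\mathbb E\,e^{-t\,d_k(\xi,\gamma\xi)}.$$
On a forest, $e^{-td_k}$ is the connection probability under independent edge deletion. It is therefore a positive definite kernel, and $\varphi_{k,t}$ is a positive definite function.

Freeness gives $d_k(\xi,\gamma\xi)\ge|\gamma|$, so $\varphi_{k,t}(\gamma)\le e^{-t|\gamma|}$. On the other hand, $\lim_{k\to\infty}\lim_{t\downarrow0}\varphi_{k,t}(\gamma)=1$ for every $\gamma$. Since $\Gamma$ is infinite, a diagonal sequence converges to $1$ pointwise but not uniformly. This rules out property (T). ∎

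By the classification of symmetric spaces, the cases below cover every remaining $\mathcal X$. In each we choose a torsion-free cocompact $\Gamma$ that violates the conclusion of Lemma D.1.

- If $\mathcal X=\mathcal X_1\times\mathcal X_2$ is reducible, take a product lattice. Each factor contains a free group $\mathbb F_2$, by the Tits alternative. The Künneth formula gives $\beta_2(\mathbb F_2\times\mathbb F_2)=1$.
- In the cases listed in (F5), every lattice has property (T).
- For complex hyperbolic space of complex dimension at least two, apply (F4).
- For $\mathbb H^d$ with $d\ge4$, take a torsion-free finite-index subgroup of the cocompact arithmetic lattice of the form $x_1^2+\dots+x_d^2-\sqrt2\,x_0^2$ over $\mathbb Z[\sqrt2]$. It contains a cocompact lattice of $\mathbb H^4$, to which (F4) applies.

Hence $\inf_N\varepsilon_N>0$ in every case. ∎

### D.4 Proof of Theorem 3.4

Fix $r\ge3$. Take $\Gamma=\pi\times\pi$, where $\pi$ is a closed hyperbolic surface group. It contains $\Lambda=\mathbb F_r\times\mathbb F_r$, with free generators $s_i$ in the first factor and $s'_j$ in the second. Fix a point $v_0$. For all sufficiently large $\lambda$, each generator moves $v_0$ by at most $1/6$. Include $v_0$ among the sites.

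The Cayley complex of $\Lambda$ is a product of two trees. Each $\gamma\in\Lambda$ is the base point of $2r$ edges and of $r^2$ squares $\{\gamma,\gamma s_i,\gamma s'_j,\gamma s_is'_j\}$. Call these squares *present* if $\gamma v_0$ is good. Under $\gamma\mapsto\gamma v_0$, the edges of present squares form a subgraph of $\mathcal K(y)$. They therefore form a graph of finite treewidth.

**Lemma D.2.** *Suppose that the edges of a set of squares in this complex form a graph of finite treewidth. Then every real 2-chain $z$ supported on those squares with $\partial z=0$ is zero, even if its support is allowed to be infinite.*

*Proof.* Suppose $z(q)\ne0$ for a square $q$. Restrict to the component of the graph containing $q$. The restriction of $z$ is still a cycle.

A finite graph of bounded degree and bounded treewidth has a partition into parts of bounded size whose quotient graph is a forest (Ding and Oporowski, 1995). A diagonal limit over finite subgraphs extends this to our component. Its quotient is a locally finite tree.

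Choose a finite subtree containing all parts that meet the ball of radius $R$ around $q$ in the ambient complex. Its complement consists of finitely many branches. Each branch is attached to the rest by a number of graph edges bounded independently of $R$.

Assign each square according to its base point, and write $z=z_0+\sum_jz_j$. Here $z_0$ is finitely supported, $z_0(q)=z(q)$, and $z_j$ belongs to branch $j$.

Since $\partial z=0$, an edge in the support of $\partial z_j$ belongs to two squares in the support of $z$, one assigned to branch $j$ and one not. These two squares contain an attaching edge of that branch. So $\partial z_j$ is a 1-cycle supported on at most $K$ edges, all at distance at least $R-K$ from $q$, where $K$ does not depend on $R$.

Decompose $\partial z_j$ into simple cycles. Each lies in the product of its two projections, which is a finite contractible subcomplex of diameter at most $2K$. For large $R$, it follows that $\partial z_j=\partial c_j$ for a finite 2-chain $c_j$ vanishing at $q$.

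Then $z_0+\sum_jc_j$ is a finite 2-cycle that is non-zero at $q$. A contractible two-dimensional complex has no such cycle. ∎

Now let $y$ have any $\Gamma$-invariant law. By Lemma D.2, the bounded operator
$$\partial:\ell^2(\text{present squares})\to\ell^2(\text{edges})$$
is injective. Its polar part $U$, the strong limit of $\partial(\partial^*\partial+\delta)^{-1/2}$ as $\delta\downarrow0$, is therefore an isometry. It depends measurably and equivariantly on $y$. Its matrix entries satisfy
$$\sum_eU(e,q)^2=1\quad\text{for each present square }q,\qquad\sum_qU(e,q)^2\le1\quad\text{for each edge }e.$$

Let each present square $q$ send mass $U(e,q)^2$ to each edge $e$. By $\Lambda$-invariance, the expected mass sent by squares based at the identity equals the expected mass received by edges based there. Thus
$$r^2\,\mathbb P(v_0\text{ is good})\le2r.$$
Hence $\varepsilon_N\ge1-2/r$ for every $N$, once $\lambda$ is large enough in terms of $r$. Letting $r\to\infty$ proves Theorem 3.4. Together with Lemma C.3, this also completes the proof of Proposition 3.6. ∎
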